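# Sharp bias laws for deep Markov state models that maximize the VAMP-E score

Claude

*Autonomous unpublished manuscript*

**Abstract.** Deep Markov state models (MSMs) obtain a stochastic transition matrix by requiring every factor of the transition density to be nonnegative. We study the cost of this constraint for reversible processes, with a fixed number of states, unrestricted membership functions, exact equilibrium statistics and the VAMP-E score.

For every overdamped Langevin diffusion on a closed connected manifold, the optimal model has implied timescales of order $\tau^{2/3}$ as the lag time $\tau\to0$. A crisp MSM does better, with order $\tau^{1/2}$, and the unconstrained model is exact. We find the constant for two states, and show that the underlying cube-root bound on spectral gaps is the worst case over all reversible processes. For a diffusion with two weakly coupled components, fitted with three states at a small fixed lag time, the slowest implied timescale stays bounded while the true one diverges.

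Finally, consider a low-temperature double well with equally deep minima, and lag times bounded below and short compared with the slow timescale. The optimal two-state model asymptotically multiplies this timescale by $\min(1,\tau/t^{\rm tp})$, where $t^{\rm tp}$ is the mean transition path time. At fixed $\tau$, this factor tends to zero with the temperature.

**Keywords:** Markov state model, Koopman model, physical constraints, Cheeger inequality, transition path theory

## 1 Introduction

Markov state models and Koopman models summarize a high-dimensional process by a small matrix, whose eigenvalues estimate the slow relaxation times. The variational approach for Markov processes (VAMP; Wu and Noé, 2020) turns the choice of states into an optimization problem, which VAMPnets solve with neural networks (Mardt et al., 2018). The resulting matrix can have negative entries, and this obstructs the computation of rates and pathways.

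Deep MSMs (Wu et al., 2018) and the reversible deep MSMs of Mardt, Pasquali, Noé and Wu (2020) remove this defect by making all factors of the model nonnegative. The latter paper proves that its reversible architecture is a universal approximator and can attain the score of the spectral truncation. Both proofs use factors of either sign, so they do not cover the nonnegative model. For that model, the experiments show somewhat reduced eigenvalues and step-like eigenfunctions. Mardt and Noé (2021), who train with VAMP-E, observe reduced eigenvalues for a protein as well.

The closest error analyses concern Galerkin projections onto indicator functions or committors (Sarich et al., 2010; Schütte et al., 2011; Djurdjevac et al., 2012), and observables of crisp MSMs (Aristoff et al., 2026). Weber and Fackeldey (2014) study how overlapping memberships affect projected kinetics. Aznagulov (2026) bounds the size of reversible chains with two prescribed exact modes. None of these treats the constrained maximizer of the score. To our knowledge, its bias has not been quantified.

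Our **contributions**, all for equilibrium statistics and a fixed number $m$ of states, are the following.

1. If the top $m$ eigenvalues of a reversible process lie within $\gamma$ of one, nonnegativity costs $O(\gamma^{2/3})$ in score and $O(\gamma^{1/3})$ in eigenvalues.
2. Every Langevin diffusion on a closed connected manifold attains both exponents as $\tau\to0$. No network architecture can improve them. For $m=2$ we find the constants.
3. With three states and a small lag time, the optimal model creates transitions between two disconnected components of a diffusion.
4. Under explicit metastability assumptions, verified for equally deep wells at low temperature, the optimal two-state model is asymptotically unbiased exactly when the lag time is asymptotically at least the transition path time.

The proof of the second result adapts the Modica–Mortola argument for phase transitions (Modica, 1987), with the sinusoidal profile known from the double-obstacle problem (Blowey and Elliott, 1991). The third result is analogous to the appearance of a third phase at interfaces in multiphase-field models (Garcke et al., 1999).

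## 2 Theory

### 2.1 Reversible processes and their timescales

Consider a reversible Markov process with equilibrium distribution $\mu$, generator $L$ and Dirichlet form $\mathcal E(f,g)=-\langle f,Lg\rangle$. Write $\mathcal E(f)=\mathcal E(f,f)$. Integrals over the state space are taken against $\mu$. Norms are $L^2(\mu)$ norms for functions and Hilbert–Schmidt norms for operators.

We assume that $L$ has discrete spectrum and that $\dim L^2(\mu)>m\ge2$. The Koopman operator $\mathcal K=e^{\tau L}$ has eigenvalues $1=\lambda_1\ge\lambda_2\ge\dots>0$, and the true timescales are $t_i=-\tau/\log\lambda_i$.

### 2.2 Deep MSMs and the VAMP-E score

An $m$-state **deep MSM** is an operator

$$\hat{\mathcal K}f=\sum_{i=1}^m\chi_i\langle g_i,f\rangle,\qquad \chi_i\ge0,\quad\sum_i\chi_i=1,\quad 0\le g_i\in L^2(\mu),\quad\int g_i=1 .$$

Its transition matrix $T_{ij}=\langle g_i,\chi_j\rangle$ is stochastic. We order the eigenvalues $\hat\lambda_i$ of $\mathbf T$ by decreasing modulus. The implied timescales are $\hat t_i=-\tau/\log|\hat\lambda_i|$.

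The **RevDMSM** of Mardt et al. (2020) is the case $\mathbf g=\mathbf S\boldsymbol\chi\,\boldsymbol\chi^T\mathbf u$, with $\mathbf S$ symmetric and $\mathbf S,\mathbf u$ entrywise nonnegative. Then $\mathbf T$ is their matrix $\mathbf S\boldsymbol\Sigma$. The choice $\mathbf u=\mathbf 1$ gives the exact equilibrium distribution.

The VAMP-E score is

$$\mathcal R=2\operatorname{tr}(\mathcal K\hat{\mathcal K})-\|\hat{\mathcal K}\|^2 .$$

Without sign constraints, its maximum at rank $m$ is $\sum_{i\le m}\lambda_i^2$. This is attained by the spectral truncation, whose timescales are exact.

Let $\mathcal R_m^*$ be the supremum of the score over RevDMSMs with $\mathbf u=\mathbf 1$. We call a deep MSM **$\delta$-optimal** if $\mathcal R\ge\mathcal R_m^*-\delta$. This includes the $\delta$-maximizers of every larger class of deep MSMs. Our results therefore also cover trainable $\mathbf u$ and non-reversible models.

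A two-state calculation shows the mechanism. Take $\chi_{1,2}=(1\pm\psi)/2$ and $g_i=2\chi_i$, with $|\psi|\le1$ and $\int\psi=0$. With $v=1-\|\psi\|^2$,

$$\hat\lambda_2=1-v,\qquad\mathcal R=2-v^2-2\langle\psi,(I-\mathcal K)\psi\rangle .$$

The overlap $v$ of the states enters the eigenvalue linearly, but the score only quadratically. Training therefore accepts a large eigenvalue error in exchange for a smoother $\psi$.

## 3 Deep MSMs obey a cube-root law

We begin with a bound valid for all processes. All proofs are in the Appendix.

**Proposition 1.** *Let $\gamma=1-\lambda_m>0$. There is a constant $C_m$, depending only on $m$, such that*

$$\mathcal R_m^*\ge m-C_m\gamma^{2/3},$$

*and every $\gamma^{2/3}$-optimal deep MSM satisfies $|1-\hat\lambda_i|\le C_m\gamma^{1/3}$ for all $i$.*

Next, let $\Omega$ be a closed Riemannian manifold, such as a torus. A *diffusion* on $\Omega$ means $L=\nabla^2-\nabla V\cdot\nabla$, with $V$ smooth and $\mu\propto e^{-V}$. Let $\operatorname{Per}$ denote the $\mu$-weighted perimeter, and define the Cheeger constant

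$$h=\inf_A\ \operatorname{Per}(A)\Big(\frac1{\mu(A)}+\frac1{\mu(\Omega\setminus A)}\Big).$$

For connected $\Omega$ we have $\gamma=\Theta(\tau)$, and the unconstrained score is $m-\Theta(\tau)$.

**Proposition 2.** *Fix $m\ge2$ and a diffusion on a closed connected manifold, and let $\tau\to0$.*

*(a) There is $c>0$ such that, for small $\tau$, every $m$-state deep MSM has $\mathcal R\le m-c\tau^{2/3}$.*

*(b) Every $O(\tau^{2/3})$-optimal family satisfies*

$$1-|\hat\lambda_i|=\Theta(\tau^{1/3}),\qquad\hat t_i=\Theta(\tau^{2/3}),\qquad i=2,\dots,m.$$

*Along subsequences, its memberships converge in $L^1$ to indicator functions.*

*(c) If $m=2$, every $o(\tau^{2/3})$-optimal family satisfies*

$$2-\mathcal R\sim\frac3{16}(\pi h)^{4/3}\tau^{2/3},\qquad\hat t_2\sim4\Big(\frac{\tau}{\pi h}\Big)^{2/3}.$$

For comparison, the equilibrium probability of a step from a smooth set $A$ to its complement is asymptotic to $\operatorname{Per}(A)\sqrt{\tau/\pi}$. This is standard short-time heat flow; see Ledoux (1994) for the Euclidean case. A crisp MSM on a fixed smooth partition thus has timescales of order $\tau^{1/2}$. It is itself a RevDMSM, so optimizing the score from that starting point makes the timescales worse by an unbounded factor.

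## 4 Deep MSMs can create transitions that do not exist

The constants in Proposition 2 depend on the process. One might hope that a sufficiently strong bottleneck is always detected. This fails already for three states.

Let $\Omega$ have two connected components. Couple them by resampling from $\mu$ at rate $\kappa$:

$$L_\kappa f=Lf+\kappa\Big(\int f-f\Big).$$

The slowest timescale is $t_2=1/\kappa$. The unconstrained model recovers it exactly, as does every crisp MSM whose states each lie in one component.

**Proposition 3.** *For every diffusion on a closed manifold with two components, there are $c,C,\tau_0>0$ with the following property. For all $\tau\le\tau_0$ and all $\kappa\in[0,1]$, every $c\tau^{2/3}$-optimal three-state deep MSM for $L_\kappa$ satisfies*

$$\hat t_2\le C\tau^{2/3}.$$

In particular, the model mixes even when $\kappa=0$. If two states share one component, the score improves when part of their interface is assigned to the state that occupies the other component.

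## 5 The transition path time determines the bias in metastable systems

We now allow lag times comparable to or longer than the fast relaxation times. Consider a sequence of diffusions or finite Markov chains with disjoint core sets $A_1,\dots,A_m$. The committor $q_i(x)$ is the probability that $A_i$ is the first core reached from $x$. For $i\ne j$, put

$$\nu_{ij}=-\mathcal E(q_i,q_j),\qquad w_{ij}=\langle q_i,q_j\rangle,\qquad t^{\rm tp}_{ij}=w_{ij}/\nu_{ij}.$$

In transition path theory (E and Vanden-Eijnden, 2006), $\nu_{ij}$ is the frequency of direct transitions from $A_i$ to $A_j$, and $w_{ij}$ is the probability of being on such a path. Hence $t^{\rm tp}_{ij}$ is their mean duration. Pairs without direct transitions have $\nu_{ij}=w_{ij}=0$ and are ignored in conditions on $t^{\rm tp}_{ij}$.

Let $\nu=\max\nu_{ij}>0$ and $\varepsilon=\max_{i\ne j}\max(\tau\nu_{ij},w_{ij})$. Let $Q$ project onto the first $m$ eigenfunctions. We assume, along the sequence:

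- **(M1) Metastability:** $\varepsilon\to0$ and $\mu(A_i)\to p_i>0$, with $\sum_ip_i=1$.
- **(M2) Spectral gap:** $\limsup\lambda_{m+1}<1$.
- **(M3) Accurate cores:** $r_i=q_i-Qq_i$ satisfies $\|r_i\|=o(\varepsilon)$ and $\mathcal E(r_i)=o(\nu)$.

**Proposition 4.** *Under (M1)–(M3), every $o(\varepsilon^2)$-optimal sequence of $m$-state deep MSMs satisfies, after relabeling the states,*

$$\|\chi_i-q_i\|=O(\varepsilon),\qquad p_iT_{ij}\ge w_{ij}-o(\varepsilon)\quad(i\ne j).$$

*If $\tau\le t^{\rm tp}_{ij}$ for all pairs, or $\tau\ge t^{\rm tp}_{ij}$ for all pairs, then*

$$p_iT_{ij}=\max(\tau\nu_{ij},w_{ij})+o(\varepsilon)\quad(i\ne j).$$

*In particular, for $m=2$,*

$$\frac{\hat t_2}{t_2}\sim\min\Big(1,\frac{\tau}{t^{\rm tp}_{12}}\Big).$$

The correct flux per step is $\tau\nu_{ij}$. When $\tau$ is below all transition path times, the model reports $t^{\rm tp}_{ij}\nu_{ij}$ instead, up to $o(\varepsilon)$. It learns the committors accurately, but weights each transition by its duration.

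## 6 Results for model systems

**Brownian motion on a circle.** Take $L=d^2/dx^2$ on a circle of length one, so that $t_2=1/(4\pi^2)$ and $h=8$. Two crisp half-circles give $\hat t_2\sim\sqrt{\pi\tau}/8$. The optimal two-state deep MSM gives $\hat t_2\sim(\tau/\pi)^{2/3}$.

**A rarely populated intermediate.** Let two states each jump to a common intermediate at rate $\kappa\to0$. Let the intermediate jump to each of them at rate $1/2$. With the two outer states as cores, $r_i=0$, $t_2=1/\kappa$, $t_3=1/(1+\kappa)$ and $t^{\rm tp}_{12}=1$. For every fixed $\tau$, Proposition 4 gives $\hat t_2/t_2\to\min(1,\tau)$.

**No fixed lag time suffices at low temperature.** On a flat torus, let $L=\beta^{-1}\nabla^2-\nabla V\cdot\nabla$ and $\mu\propto e^{-\beta V}$.

**Proposition 5.** *Let $V$ be a smooth Morse function with exactly $m$ local minima, all at the same height. As cores, take balls of radius $R\beta^{-1/2}$ around the minima, where $R=R(\beta)\to\infty$ sufficiently slowly. If $\inf_\beta\tau>0$ and $\tau=o(t_m)$, then (M1)–(M3) hold as $\beta\to\infty$, and $t^{\rm tp}_{ij}\ge c\log\beta$ for some $c>0$.*

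*In particular, for $m=2$ and any fixed $\tau$, the $o(\varepsilon^2)$-optimal models have $\hat t_2/t_2=O(1/\log\beta)$.*

## 7 Conclusion

The exact recovery result for unconstrained reversible models does not extend to nonnegative ones. With a fixed number of states, the sharp worst-case loss in score has order $\gamma^{2/3}$. The reduced eigenvalues and hard state assignments seen in experiments already occur at the global optimum with infinite data.

The results also suggest a diagnostic. In the setting of Proposition 4, the unconstrained Koopman matrix $\mathbf C_{00}^{-1}\mathbf C_{01}$, computed from the same learned memberships, has fluxes $\tau\nu_{ij}+o(\varepsilon)$ by (10) below. Comparing it with $\mathbf T$ exposes the bias.

We have not treated maximum likelihood training, non-equilibrium data, finite samples, or a growing number of states. The constant in Proposition 2 remains open for $m\ge3$. When $\tau$ lies between two transition path times, Proposition 4 gives only a lower bound on the fluxes.

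## Appendix

### A.1 Structure of models with a high score

Let $\Delta=m-\mathcal R$. Let $P$ be the orthogonal projection onto an $m$-dimensional space containing the $\chi_i$. Since $\hat{\mathcal K}=P\hat{\mathcal K}$, completing the square gives

$$\Delta=\operatorname{tr}P(I-\mathcal K^2)+\|P\mathcal K-\hat{\mathcal K}\|^2.\tag{1}$$

Using $(I-\mathcal K)^2\preceq I-\mathcal K^2$ and $\operatorname{tr}\hat{\mathcal K}=\operatorname{tr}\mathbf T$, we obtain

$$\|\hat{\mathcal K}-P\|\le\sqrt{2\Delta},\qquad\sum_i(1-T_{ii})\le\sqrt m\,\|\hat{\mathcal K}-P\|.\tag{2}$$

For a positive vector $p$ and an array $(x_{ij})_{i\ne j}$, define

$$\Psi_p(x)=\sum_{i\ne j}\frac{x_{ij}^2}{p_ip_j}+\sum_i\Big(\frac1{p_i}\sum_{j\ne i}x_{ij}\Big)^2.$$

Any memberships with $\bar\chi_i=\int\chi_i>0$ define a *diagonal model*, $g_i=\chi_i/\bar\chi_i$. It is a RevDMSM with $\mathbf u=\mathbf 1$. Expanding its score gives

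$$\Delta=\Psi_{\bar\chi}\big((\langle\chi_i,\chi_j\rangle)_{i\ne j}\big)+2\sum_i\frac{\langle\chi_i,(I-\mathcal K)\chi_i\rangle}{\bar\chi_i}.\tag{3}$$

The following lemma shows that overlap forces transitions in every deep MSM close to a projection.

**Lemma 1.** *Suppose $\|\hat{\mathcal K}-P\|\le\eta$, with $\eta$ sufficiently small in terms of $m$. Then $s_i=\|\chi_i\|^2>0$, and with constants depending only on $m$,*

$$\mathbf T=I+O(\eta),\qquad\langle\chi_i,\chi_j\rangle\le C\eta\sqrt{s_is_j}\ \ (i\ne j),\qquad\|s_ig_i-\chi_i\|\le C\eta\sqrt{s_i}.$$

*Moreover, for every measurable set $B$,*

$$s_iT_{ij}\ge\int_B\chi_i\chi_j-C\eta\sqrt{s_i\,\mu(B)}.\tag{4}$$

*Proof.* Since $\eta<1$, the operator $\hat{\mathcal K}$ has rank $m$, so $s_i>0$. The bound on $\mathbf T$ follows from (2), because $\mathbf T$ is stochastic.

Put $e_i=\chi_i/\sqrt{s_i}$, $v_i=\sqrt{s_i}\,g_i$ and $G_{ij}=\langle e_i,e_j\rangle\ge0$. Then $\|v_i\|\ge\langle v_i,e_i\rangle=T_{ii}$. The function $\hat{\mathcal K}^*e_j=\sum_iG_{ij}v_i$ lies within $\eta$ of $e_j$. Its summands are nonnegative, so

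$$(1+\eta)^2\ge\sum_iG_{ij}^2\|v_i\|^2\ge(1-\sqrt m\,\eta)^2\Big(1+\sum_{i\ne j}G_{ij}^2\Big).$$

Thus $a=\max_{i\ne j}G_{ij}=O(\sqrt\eta)$. Inverting $G$ gives $v_i=\sum_j(G^{-1})_{ij}e_j+O(\eta)$. For $i\ne j$,

$$0\le\langle v_i,v_j\rangle=(G^{-1})_{ij}+O(\eta)=-G_{ij}+O(a^2+\eta).$$

Hence $a=O(\eta)$ and $v_i=e_i+O(\eta)$, which proves the next two bounds. Finally, $g_i\ge0$ implies $s_iT_{ij}\ge\langle s_ig_i,\chi_j1_B\rangle$, and Cauchy–Schwarz gives (4). ∎

### A.2 Proof of proposition 1

We use the following theorem of Lee, Oveis Gharan and Trevisan (2014). If a finite reversible chain has $m$-th eigenvalue $1-\gamma'$, there are $m$ disjointly supported unit vectors $f_i$ with $\langle f_i,(I-\mathcal K)f_i\rangle\le C\gamma'$, where $C$ depends only on $m$.

Approximate the first $m$ eigenfunctions by simple functions. The chain induced on a sufficiently fine finite partition has $\gamma'\le2\gamma$, so such $f_i$ exist for our process. Taking absolute values, we may assume $f_i\ge0$.

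Let $\eta=\gamma^{1/3}\le1$. For $f=f_i$ and $t>0$, set

$$\chi^t=\phi_t(f),\qquad\phi_t(y)=\min\Big(1,\frac{(y^2-t)_+}{\eta t}\Big).$$

For $y>0$, direct integration gives $\int_0^\infty\phi_t'(y)^2dt=4/\eta$. By Minkowski's inequality, $\int_0^\infty(\phi_t(y)-\phi_t(y'))^2dt\le4(y-y')^2/\eta$. Also, $\langle f,(I-\mathcal K)f\rangle=\frac12\mathbb E(f(X_0)-f(X_\tau))^2$. Therefore

$$\int_0^\infty\!\langle\chi^t,(I-\mathcal K)\chi^t\rangle\,dt\le C\eta^2,\qquad\int_0^\infty\!\mu(0<\chi^t<1)\,dt\le\eta,\qquad\int_0^\infty\!\bar\chi^t\,dt\ge\frac12 .$$

Some $t$ thus yields a nonzero $\chi_i=\chi^t$ with

$$\int\chi_i(1-\chi_i)\le C\eta\bar\chi_i,\qquad\langle\chi_i,(I-\mathcal K)\chi_i\rangle\le C\eta^2\bar\chi_i .$$

These functions have disjoint supports. Relabel so that $\bar\chi_m$ is largest, and replace $\chi_m$ by $1-\sum_{i<m}\chi_i$. This does not decrease $\bar\chi_m$, so both inequalities persist with a larger constant.

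Now (3) gives $\Delta\le C\eta^2$. For a $\gamma^{2/3}$-optimal model, (2) then gives $\mathbf T=I+O(\eta)$, and the eigenvalue bound follows. ∎

### A.3 The short-lag limit

We use four standard facts on sets of finite perimeter (Maggi, 2012; they transfer to closed manifolds by charts):

- Sets of bounded perimeter are precompact in $L^1$.
- Perimeter is lower semicontinuous in $L^1$.
- Every set of finite perimeter can be approximated in measure and perimeter by smooth sets.
- $\operatorname{Per}(E)/\mu(E)\to\infty$ uniformly as $\mu(E)\downarrow0$.

For $J\subset\{1,\dots,m\}$, write $\chi_J=\sum_{i\in J}\chi_i$ and $A_J=\bigcup_{i\in J}A_i$. Put $D(f)=\langle f,(I-\mathcal K^2)f\rangle$ and $\eta=\tau^{1/3}$.

**Lemma 2.** *Fix a diffusion on a closed manifold, possibly disconnected. Take a sequence of deep MSMs with $\tau\to0$ and $\Delta=O(\eta^2)$. Along a subsequence,*

$$\chi_i\to1_{A_i}\text{ in }L^1,\qquad(\mathbf T-I)/\eta\to\Gamma,\qquad D(\chi_J)/\eta^2\to d_J,$$

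*where the $A_i$ partition $\Omega$, $p_i=\mu(A_i)>0$, and $\Gamma$ is a rate matrix. With $x_{ij}=p_i\Gamma_{ij}$,*

$$d_J\sum_{i\in J,\ j\notin J}x_{ij}\ge2\Big(\frac\pi8\operatorname{Per}(A_J)\Big)^2,\tag{5}$$

$$\liminf\frac\Delta{\eta^2}\ge\sum_i\frac{d_{\{i\}}}{p_i}+\Psi_p(x).\tag{6}$$

*Proof.* By (2), Lemma 1 applies with $O(\eta)$ in place of $\eta$. By (1), $D(f)\le\Delta\|f\|^2$ on the span of the $\chi_i$.

*Step 1: an interface inequality.* The spectral theorem gives

$$\|f-\mathcal Kf\|^2\le D(f),\qquad2\tau\|\nabla\mathcal Kf\|^2\le D(f).$$

Let $\omega\ge0$ be Lipschitz, supported in $[\delta,1-\delta]$, with $\omega(t)^2\le t(1-t)$. For $0\le f\le1$, put

$$B_\delta(f)=\{\delta\le f\le1-\delta\},\qquad W_\delta(f)=\int_{B_\delta(f)}f(1-f).$$

Then $\mu(B_\delta(f))\le2W_\delta(f)/\delta$. Apply the coarea formula and Cauchy–Schwarz to $\int\omega(\mathcal Kf)|\nabla\mathcal Kf|$. This gives

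$$\int_0^1\omega(t)\operatorname{Per}\{\mathcal Kf>t\}\,dt\le\Big(\sqrt{W_\delta(f)}+\operatorname{Lip}(\omega)\sqrt{D(f)}\Big)\sqrt{\frac{D(f)}{2\tau}}.\tag{7}$$

*Step 2: no state vanishes.* Let $W=W_{1/4}(\chi_i)$. Summing (4) over $j\ne i$ with $B=B_{1/4}(\chi_i)$ gives $W\le C\eta s_i+C\eta\sqrt{s_iW}$. Hence $W\le C\eta s_i$.

Choose $\omega$ supported in $[1/4,3/4]$ and positive on $[1/3,2/3]$. By (7), there is $t\in[1/3,2/3]$ such that $E_i=\{\mathcal K\chi_i>t\}$ has $\operatorname{Per}(E_i)\le Cs_i$. Chebyshev's inequality gives $\mu(E_i)\le9s_i$.

For a lower bound on $\mu(E_i)$, use $\|g_i\|\le C/\sqrt{s_i}$ and $\|\chi_i-\mathcal K\chi_i\|\le C\eta\sqrt{s_i}$:

$$1-C\eta\le\langle g_i,\mathcal K\chi_i\rangle\le\tfrac23+C\sqrt{\mu(E_i)/s_i}.$$

Thus $\mu(E_i)\ge cs_i$, and $\operatorname{Per}(E_i)/\mu(E_i)$ is bounded. Consequently $\mu(E_i)$, and hence $s_i$, is bounded away from zero.

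*Step 3: compactness and (5).* Lemma 1 gives $\int\chi_J(1-\chi_J)=O(\eta)$. Since also $\|\chi_J-\mathcal K\chi_J\|\to0$, we have

$$1_{\{\mathcal K\chi_J>t\}}-\chi_J\to0\quad\text{in }L^1,$$

uniformly for $t$ in compact subsets of $(0,1)$. Compactness of the sets $E_i$ yields a subsequence with $\chi_i\to1_{A_i}$ and $s_i\to p_i>0$. The other limits exist along a further subsequence, by boundedness.

Sum (4) over $i\in J$ and $j\notin J$, with $B=B_\delta(\chi_J)$. For fixed $\delta$ we have $\mu(B)=O(\eta)$, so

$$\limsup\frac{W_\delta(\chi_J)}\eta\le\sum_{i\in J,\ j\notin J}x_{ij}.$$

Pass to the limit in (7), using lower semicontinuity and Fatou's lemma. The term containing $\operatorname{Lip}(\omega)$ is $O(\sqrt\eta)$, so

$$\operatorname{Per}(A_J)\int_0^1\omega\le\Big(\frac{d_J}2\sum_{i\in J,\ j\notin J}x_{ij}\Big)^{1/2}.$$

Let $\omega$ increase to $\sqrt{t(1-t)}$, whose integral is $\pi/8$. This proves (5).

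*Step 4: proof of (6).* The basis $e_i=\chi_i/\sqrt{s_i}$ is asymptotically orthonormal. The first term of (1), divided by $\eta^2$, therefore tends to $\sum_id_{\{i\}}/p_i$. Moreover, $\|P(I-\mathcal K)P\|\le\operatorname{tr}P(I-\mathcal K)\le\Delta$, so

$$\|P\mathcal K-\hat{\mathcal K}\|\ge\|(P-\hat{\mathcal K})P\|-O(\eta^2).$$

In the basis $e_i$, the restriction of $\hat{\mathcal K}$ has entries $\sqrt{s_i/s_j}\,T_{ij}$. Thus $\|(P-\hat{\mathcal K})P\|^2/\eta^2\to\sum_{i,j}(p_i/p_j)\Gamma_{ij}^2=\Psi_p(x)$. ∎

### A.4 Proof of proposition 2

*Parts (a) and (b).* Consider any limit from Lemma 2. Since $\Omega$ is connected, $\operatorname{Per}(A_J)>0$ for every nonempty proper $J$. By (5), $\Gamma$ is irreducible. In particular $\Psi_p(x)>0$, so (6) excludes any sequence with $\Delta=o(\eta^2)$. This proves (a).

An $O(\tau^{2/3})$-optimal family has $\Delta=O(\eta^2)$ by Proposition 1. An irreducible rate matrix has a simple eigenvalue zero, and its other eigenvalues $\zeta_i$ have negative real part. Along the subsequence,

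$$|\hat\lambda_i|=1+\eta\operatorname{Re}\zeta_i+o(\eta),\qquad i\ge2.$$

Every sequence of lag times tending to zero has such a subsequence. This proves (b).

*Part (c), lower bound.* Put $a=\frac\pi8\operatorname{Per}(A_1)$, $\sigma=1/p_1+1/p_2$, $x_1=x_{12}$ and $x_2=x_{21}$. By (5), (6) and the arithmetic–geometric mean inequality,

$$\liminf\frac\Delta{\eta^2}\ge\sum_{i=1}^2\frac1{p_i}\Big(\sigma x_i^2+\frac{2a^2}{x_i}\Big)\ge3(\sigma a)^{4/3}\ge3\Big(\frac{\pi h}8\Big)^{4/3}.\tag{8}$$

Equality throughout requires $\sigma a=\pi h/8$ and $x_1^3=x_2^3=a^2/\sigma$.

*Part (c), construction.* Let $A$ be a smooth set, and define $p_1,p_2,a,\sigma$ from $A$ and its complement. Let $z$ be the signed distance to $\partial A$, positive in $A$, divided by $\eta$. Take the diagonal model with $\chi_i=\theta_i(z)$, where

$$\theta_1(z)=\tfrac12\big(1+\sin(z/\ell)\big)\quad\text{for }|z|\le\pi\ell/2,\qquad\theta_2=1-\theta_1,$$

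extended by constants. Insert this into (3), use $I-\mathcal K\preceq-\tau L$, and integrate in tubular coordinates. We obtain

$$\limsup\frac\Delta{\eta^2}\le\Psi_p(x)+2\operatorname{Per}(A)\sum_i\frac1{p_i}\int_{\mathbb R}\theta_i'^2\,dz,\qquad x_{ij}=\operatorname{Per}(A)\int_{\mathbb R}\theta_i\theta_j\,dz.\tag{9}$$

The bound equals $(\sigma a\ell)^2+2\sigma a/\ell$. For $\ell=(\sigma a)^{-1/3}$ it is $3(\sigma a)^{4/3}$. Taking the infimum over $A$ matches (8).

Every limit of an $o(\eta^2)$-optimal family therefore gives equality in (8). Hence $\Delta/\eta^2\to3(\pi h/8)^{4/3}$, and

$$\frac{1-\hat\lambda_2}\eta=\frac{T_{12}+T_{21}}\eta\to\sigma\Big(\frac{a^2}\sigma\Big)^{1/3}=\Big(\frac{\pi h}8\Big)^{2/3}.$$

These are the stated asymptotics. ∎

### A.5 Proof of proposition 3

Suppose the statement fails. Then there is a sequence of $o(\eta^2)$-optimal models with $\tau\to0$, $\kappa\in[0,1]$ and $\hat t_2/\eta^2\to\infty$.

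A model with nonnegative score has $\|\hat{\mathcal K}\|\le2\sqrt m$. Replacing $\kappa$ by zero changes $\mathcal K$ by at most $\tau$ in operator norm, and changes the score of such a model by $O(\tau)=o(\eta^2)$. We may therefore assume $\kappa=0$.

Proposition 1 allows us to apply Lemma 2. The limit $\Gamma$ must have a multiple eigenvalue zero, so it has two disjoint closed classes. By (5), each corresponds to a set of zero perimeter, which must be a component of $\Omega$. After relabeling, the classes are $\{1,2\}$ and $\{3\}$, and $\Gamma$ is block diagonal. Calculation (8) applies to the first block and gives

$$\liminf\Delta/\eta^2\ge3(\pi h_*/8)^{4/3},$$

where $h_*$ is the smaller of the Cheeger constants of the two components.

We construct a strictly better model. Let $A$ be a smooth subset of a component with constant $h_*$. Let $p_1,p_2,p_3$ be the masses of $A$, the rest of this component, and the other component. Take $\theta_1,\theta_2,\ell$ as in A.4, and put $b=\theta_1\theta_2$ and $\alpha_i=p_i/(p_1+p_2)$ for $i=1,2$.

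For $\xi\in[0,1]$, use the memberships

$$\big(\theta_1-\xi\alpha_1b,\ \ \theta_2-\xi\alpha_2b,\ \ \xi b\big)$$

on the first component, and $(0,0,1)$ on the other. They are nonnegative and sum to one. Bound (9) holds for this profile; call its right side $\Phi(\xi)$. Then $\Phi(0)=3(\sigma a)^{4/3}$.

The gradient term has zero derivative at $\xi=0$, because $\alpha_1\theta_1'/p_1+\alpha_2\theta_2'/p_2=0$. Regard $\Psi_p$ as a function of the symmetric entries $(x_{12},x_{13},x_{23})$. At $x_{13}=x_{23}=0$, its gradient is $2\sigma^2x_{12}(1,\alpha_2^2,\alpha_1^2)$. Thus

$$\begin{aligned}\Phi'(0)&=2\sigma^2x_{12}\operatorname{Per}(A)\int_{\mathbb R}b\,\big[(\alpha_2^2-\alpha_2)\theta_1+(\alpha_1^2-\alpha_1)\theta_2\big]\,dz\\&=-\frac{2x_{12}^2}{p_1p_2}<0 .\end{aligned}$$

Choose a minimizing sequence of smooth sets for $h_*$. By the perimeter facts in A.3, we may assume that its masses and perimeters converge to positive limits. At these limiting values, $\Phi(0)=3(\pi h_*/8)^{4/3}$, and $\Phi(\xi)<\Phi(0)$ for some small $\xi$.

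The function $\Phi(\xi)$ is continuous in the masses and the perimeter. Some smooth $A$ therefore has $\Phi(\xi)<3(\pi h_*/8)^{4/3}$. This contradicts $o(\eta^2)$-optimality. ∎

### A.6 Proof of proposition 4

*Step 1: the score near the committors.* The Gram matrices of $(q_i)$ and $(Qq_i)$ tend to $\operatorname{diag}(p)$. Since $\mathcal E(q_i)=\sum_{j\ne i}\nu_{ij}$, the min–max principle gives $\tau/t_m=O(\varepsilon)$. On the range of $Q$ we thus have $I-\mathcal K=-\tau L+O(\varepsilon^2)=O(\varepsilon)$. By (M3),

$$\mathcal E(Qq_i,Qq_j)=\mathcal E(q_i,q_j)-\mathcal E(r_i,r_j)=\mathcal E(q_i,q_j)+o(\nu).$$

Suppose a model has $\chi_i=q_i+O(\varepsilon)$ and $\mathbf T=I+O(\varepsilon)$. Splitting $\chi_i$ along $Q$ and $I-Q$ gives

$$\langle\chi_i,(I-\mathcal K)\chi_j\rangle=\tau\mathcal E(q_i,q_j)+o(\varepsilon).\tag{10}$$

Also, $\langle\chi_i,(I-\hat{\mathcal K})\chi_j\rangle=p_i(I-\mathbf T)_{ij}+o(\varepsilon)$. With $F_{ij}=p_iT_{ij}$, it follows that

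$$\|(P\mathcal K-\hat{\mathcal K})P\|^2=\Psi_p\big((F_{ij}-\tau\nu_{ij})_{i\ne j}\big)+o(\varepsilon^2).\tag{11}$$

For any model, (1) expresses the loss relative to the spectral truncation as

$$X:=\sum_{i\le m}\lambda_i^2-\mathcal R=\operatorname{tr}(Q-P)\mathcal K^2+\|P\mathcal K-\hat{\mathcal K}\|^2 .$$

Since $\operatorname{tr}(I-P)Q=\operatorname{tr}P(I-Q)=\frac12\|P-Q\|^2$,

$$\tfrac12(\lambda_m^2-\lambda_{m+1}^2)\|P-Q\|^2\le\operatorname{tr}(Q-P)\mathcal K^2\le\tfrac12\|P-Q\|^2.\tag{12}$$

*Step 2: a comparison model.* Take $\chi_i=q_i$, $\mathbf u=\mathbf 1$ and $\mathbf S=\Pi^{-1}N\Pi^{-1}$, where $\Pi=\operatorname{diag}(\int q_i)$. Here $N$ is symmetric, with off-diagonal entries $(\tau\nu_{ij}-w_{ij})_+$ and row sums $\int q_i$. For small $\varepsilon$ this is a RevDMSM. Its transition matrix is $(\Pi^{-1}N)(\Pi^{-1}\boldsymbol\Sigma)$ with $\Sigma_{ij}=\langle q_i,q_j\rangle$, so

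$$F_{ij}=\max(\tau\nu_{ij},w_{ij})+o(\varepsilon),\qquad i\ne j.$$

By (M3), $\|P-Q\|=o(\varepsilon)$. Since $Q\mathcal K(I-Q)=0$, we also have $(P\mathcal K-\hat{\mathcal K})(I-P)=P\mathcal K(I-P)=o(\varepsilon)$. Equations (11) and (12) now show that this model, and hence every $o(\varepsilon^2)$-optimal model, satisfies

$$X\le\Psi_p(x^*)+o(\varepsilon^2),\qquad x^*_{ij}=(w_{ij}-\tau\nu_{ij})_+ .\tag{13}$$

*Step 3: optimal memberships are close to committors.* Consider an $o(\varepsilon^2)$-optimal model. By (12), (13) and (M2), both $\|P-Q\|$ and $\|P\mathcal K-\hat{\mathcal K}\|$ are $O(\varepsilon)$. Since $Q(I-\mathcal K)=O(\varepsilon)$, we get $\|\hat{\mathcal K}-P\|=O(\varepsilon)$. Lemma 1 applies.

By (M3) and the bound on $P-Q$, the unit vectors $e_i=\chi_i/\sqrt{s_i}$ satisfy

$$e_i=\sum_jM_{ij}q_j+O(\varepsilon)$$

for a bounded matrix $M$. On $A_j$, the sum equals $M_{ij}$. Restricting to $A_j$ and using $e_i\ge0$ and $\langle e_i,e_k\rangle=O(\varepsilon)$ gives

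$$M_{ij}\ge-O(\varepsilon),\qquad M_{ij}M_{kj}=O(\varepsilon)\quad(i\ne k).$$

Because $\|e_i\|=1$, each row has an entry bounded below by a positive constant. These entries lie in distinct columns, so we may relabel them onto the diagonal. All other entries are then $O(\varepsilon)$.

Thus $\chi_i=c_iq_i+O(\varepsilon)$ for some scalars $c_i$. The identity $\sum_i\chi_i=\sum_iq_i$ forces $c_i=1+O(\varepsilon)$.

*Step 4: the fluxes.* Let $B$ be the complement of the cores. Then $\mu(B)\to0$, and $q_iq_j$ vanishes outside $B$ for $i\ne j$. By (4) and Step 3,

$$s_iT_{ij}\ge w_{ij}-O\big(\varepsilon\sqrt{\mu(B)}\big).$$

Since $s_i\to p_i$ and $T_{ij}=O(\varepsilon)$, this proves $F_{ij}\ge w_{ij}-o(\varepsilon)$. In the other direction, (11) and (13) give

$$\Psi_p\big((F_{ij}-\tau\nu_{ij})_{i\ne j}\big)\le\Psi_p(x^*)+o(\varepsilon^2).$$

If $\tau\ge t^{\rm tp}_{ij}$ for all pairs, then $x^*=0$, so $F_{ij}=\tau\nu_{ij}+o(\varepsilon)$.

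If $\tau\le t^{\rm tp}_{ij}$ for all pairs, the argument on the left is $x^*+y$, where $y_{ij}=F_{ij}-w_{ij}\ge-o(\varepsilon)$. The quadratic form $\Psi_p$ has nonnegative coefficients, so

$$\Psi_p(x^*+y)\ge\Psi_p(x^*)+\Psi_p(y)-o(\varepsilon^2).$$

Hence $y=o(\varepsilon)$.

For $m=2$, one of the two cases always holds. Therefore $1-\hat\lambda_2=T_{12}+T_{21}\sim\varepsilon/(p_1p_2)$. On the other hand,

$$\frac1{t_2}=\frac{\mathcal E(Qq_1)}{\operatorname{Var}(Qq_1)}\sim\frac\nu{p_1p_2}.$$

It follows that $\hat t_2/t_2\sim\tau\nu/\varepsilon=\min(1,\tau/t^{\rm tp}_{12})$. ∎

### A.7 Proof of proposition 5

We use the following consequence of the harmonic approximation for the Witten Laplacian (Helffer and Sjöstrand, 1985). For a Morse function with $m$ local minima, the $(m+1)$-st eigenvalue of $-L$ is at least some $c>0$ for all large $\beta$. This gives (M2), as well as $\mathcal E(r_i)\ge c\|r_i\|^2$.

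We also use that $\mathcal E(q_i,f)=0$ for every $f\in H^1$ that vanishes on the cores.

*Step 1: transition paths are long.* Let $\rho$ be the distance to the $j$-th minimum $z_j$. Fix a small $\rho_0>0$, and let $R_0\le R\le\beta^{1/4}$ with $R_0$ a large constant. Between $A_j$ and $\{\rho=2\rho_0\}$,

$$L\rho^2\le C/\beta-c\rho^2\le0.$$

The maximum principle gives $1-q_j\le\rho^2/(4\rho_0^2)$ there. In particular, $q_j\ge3/4$ on $\{\rho\le\rho_0\}$.

Put $\ell=\log(\rho_0\sqrt\beta/R)$. Choose a smooth $\phi$ that vanishes on $(-\infty,0]$, equals $\ell-1$ on $[\ell,\infty)$, and has $|\phi'|,|\phi''|\le C$. Let $f=\phi(\log(\rho_0/\rho))$. Since $|\nabla V|\le C\rho$, and $\beta\rho^2\ge1$ outside the core, we have $|Lf|\le C$.

The function $f-(\ell-1)q_j$ vanishes on the cores. For $i\ne j$, therefore,

$$(\ell-1)\nu_{ij}=\langle q_i,Lf\rangle\le C\int_{\rho\le\rho_0}q_i\le C'w_{ij}.$$

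Thus $t^{\rm tp}_{ij}\ge c\log\beta$. This also shows $\nu=O(1/\log\beta)$ and $\varepsilon\ge c\nu\log\beta$.

*Step 2: the cores are accurate.* Fix $R$ and let $\beta$ be large. Use the coordinates $y=\sqrt\beta\,(x-z_j)$ on $|y|\le4R$. There $L$ is the Laplacian plus a drift bounded uniformly in $\beta$. Because the minima have equal height, the density of $\mu$ in these coordinates lies between two positive constants depending only on $R$ and $V$.

The function $v=1-q_j$ is nonnegative, is $L$-harmonic for $R<|y|<4R$, and vanishes on $A_j$. Let $v_0$ be its minimum on $|y|=3R$. Let $\psi$ be $L$-harmonic for $R<|y|<3R$, equal to zero inside and to one outside.

The maximum principle gives $v\ge v_0\psi$ on this annulus. Comparing fluxes through $\partial A_j$ yields

$$m\nu\ge\mathcal E(q_j)\ge v_0\,\mathcal E(\psi)\ge c_Rv_0 .$$

Harnack's inequality on the sphere and the maximum principle now give $v\le C_R\nu$ on $|y|\le3R$. In dimension one, apply this argument to each side of the core separately.

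Hence $|q_i-\delta_{ij}|\le C_R\nu$ on $|y|\le3R$, for all $i$. The function $q_i-\delta_{ij}$ vanishes on $A_j$ and is harmonic outside it in this ball. Caccioppoli's inequality gives

$$\int_{|y|\le2R}|\nabla_yq_i|^2\,d\mu\le C_R\nu^2 .$$

Let $\zeta$ equal one on all cores, be supported in the doubled balls, and have $|\nabla_y\zeta|\le C$. Then

$$\mathcal E(r_i)=\mathcal E(q_i,r_i)=\mathcal E(q_i,\zeta r_i)\le C_R\,\nu\big(\|r_i\|+\mathcal E(r_i)^{1/2}\big).$$

Together with the spectral gap, this gives $\|r_i\|^2+\mathcal E(r_i)\le C_R\nu^2$.

*Step 3: choice of $R$.* Let $R\to\infty$ so slowly that Step 2 applies and $C_R=o(\log\beta)$. Step 1 then gives $\|r_i\|=o(\varepsilon)$ and $\mathcal E(r_i)=o(\nu)$, which is (M3).

Laplace's method gives $\mu(A_j)\to p_j>0$ with $\sum_jp_j=1$. In particular, $w_{ij}\to0$. Furthermore,

$$\nu\le\max_i\mathcal E(q_i)\le1/t_m+o(\nu),$$

so $\tau=o(t_m)$ implies $\tau\nu\to0$. This proves (M1).

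Finally, the min–max principle gives $1/t_m=O(\nu)\to0$, so every fixed $\tau>0$ is admissible. The last assertion follows from Proposition 4 and Step 1. ∎
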